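# Sample-Optimal Learning of Single-Crossing Certificate Auctions Embedding Economic Dispatch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator who sells green certificates must account for their effect on economic dispatch, and must learn the generators' willingness to pay from data. Wang and Wu address both tasks through a virtual demand function. Under regularity and smoothness assumptions, they bound the sample complexity by $O(N^2/\epsilon^3)$ for $N$ generators. We show that learning needs no virtual demand. Suppose that types are independent and one-dimensional, that valuations and dispatch benefits are known and bounded, and that each generator's marginal value increases in its own type and does not decrease in the others' types. Then $O(N\log(2N)/\epsilon^2)$ samples yield an exactly truthful auction whose expected revenue is within $\epsilon$ of the best deterministic ex post truthful auction. The type distributions and the dispatch model are arbitrary. With private values and free disposal, the worst-case sample complexity is $\Theta(N/\epsilon^2)$. With interdependent values, the logarithm is necessary if the operator also chooses market rules before bidding. The proof is a general reduction from learning to known-prior design. It applies to any bounded problem on product distributions whose optimal value is monotone under stochastic dominance, provided inputs may be rounded down.

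**KEYWORDS:** Green Certificate, Auction Design, Economic Dispatch, Sample Complexity, Interdependent Values

## 1 INTRODUCTION

Selling green certificates can finance decarbonization. It also changes which generators may produce, and hence the cost and price of electricity. A system operator therefore has to design the auction together with economic dispatch (ED), usually without knowing how the generators' valuations are distributed.

Wang and Wu [1] formulate this problem and decouple the two markets with a *virtual demand*. They give a sample complexity bound of $O(N^2\epsilon^{-3}\log(1/\delta))$. Their open directions include tighter upper and lower bounds, more complex generation costs, and valuations outside their assumptions.

These directions meet a common obstacle. Irregular distributions, non-convex dispatch and interdependent values can each make the maximizer of virtual demand non-monotone or defeat the usual ironing. The optimal auction then has no known formula, whereas the sharp bounds for linear valuations are built on Myerson's formula. We give a learning method that needs no description of the optimal auction.

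### 1.1 Related Works

Two lines of research bear on this paper: optimal auctions beyond linear private values, and learning auctions from samples.

Myerson [2] characterizes optimal auctions for linear private values. Maskin and Riley [3] treat downward-sloping demand under regularity and elasticity conditions, which [1] inherits. Milgrom and Weber [4] develop the model of interdependent values. Roughgarden and Talgam-Cohen [5] extend Myerson's theory to that model under conditions that keep the virtual surplus maximizer monotone.

Cole and Roughgarden [6] initiate the study of the sample complexity of optimal auctions, and [7, 8] improve the bounds. For linear values in $[0,1]$, Guo, Huang and Zhang [9] obtain the rate $\tilde\Theta(N/\epsilon^2)$ for one item and extend their analysis to matroids. They use *strong* revenue monotonicity [7]: the optimal auction for one prior earns at least as much under any dominating prior. Chen *et al.* [10] show that this property fails beyond matroids and recover an approximate version for linear valuations. Teng and Wang [11] use a similar approach for item pricing.

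The closest general results are those of Guo *et al.* [12], who build on Gonczarowski and Weinberg [13]. They prove that $\tilde O(N/\epsilon^2)$ samples suffice for strongly monotone problems on product distributions. For other problems they give $\tilde O(NK/\epsilon^2)$, where $K$ is the number of values per coordinate. Discretizing and applying this second bound is the source of the exponent 3 in [1]. We need only *weak* monotonicity: the optimal value does not fall under a dominating prior.

Several of our ingredients are borrowed. Quantile coupling is a standard route to revenue monotonicity (see [7]), and combining dominance with an information distance comes from [9]. Updating a hypothetical distribution multiplicatively, with a relative entropy potential, is familiar from Hardt and Rothblum [14]. Our step that restores independence was suggested by the pinning and correlation rounding lemmas [15, 16].

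### 1.2 Our Contributions

All results assume independent one-dimensional types and objectives normalized to $[0,1]$.

1. *Weak Monotonicity Suffices*: Every weakly monotone problem can be learned, on rounded-down inputs, from $O(N\log(2N)/\epsilon^2)$ samples (Theorem 1). The learner calls a known-prior solver as a black box, preserves its approximation ratio, and adds polynomial overhead.
2. *Auctions without Virtual Demand*: The same bound holds for deterministic ex post truthful auctions with single-crossing, positively interdependent valuations and arbitrary dispatch. With private values and free disposal it improves to $O(N/\epsilon^2)$ (Theorem 2).
3. *Matching Lower Bounds*: Both rates are optimal in the worst case over their environments. The lower bound with the logarithm uses a choice of market rules made before bidding (Theorem 3).

Section 2 formulates the problem, Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 treats computation and negative externalities. Supporting proofs are in the appendices.

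## 2 AUCTION FORMULATION

There are $N$ generators. Their private types $v=(v_1,\dots,v_N)\in[0,1]^N$ follow an unknown product distribution $F=F_1\times\dots\times F_N$. We write $Pf$ for the expectation of $f$ under $P$. All functions and algorithms are measurable, and $C$ denotes an absolute constant that may change from line to line.

Before bidding, the operator announces a *rulebook* $\theta$ from a given set. It may fix the released quantity, holding limits or a day-ahead commitment. The set may be a singleton, as in the one-shot model of [1]. The following objects are known and may depend on $\theta$:

- the nonempty set $X\subseteq\{q\ge0:\sum_iq_i\le Q\}$ of feasible allocations, where $Q>0$;
- generator $i$'s valuation $\Psi_i(q_i,v)$ for its certificates;
- its extra ED profit $V_i(q)$, an arbitrary function of the whole allocation;
- the operator's own benefit $S(q,v)$, such as a constant minus the optimal dispatch cost.

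If generator $i$ pays $p_i$, its utility is $\Psi_i(q_i,v)-p_i+V_i(q)$, and opting out is worth zero, as in [1]. With the net payment $t_i=p_i-V_i(q)$, the utility is $\Psi_i-t_i$. The operator's revenue is

$$h=\sum_{i=1}^Nt_i+S(q,v).\tag{1}$$

Taking $S=0$ gives the objective (9) of [1]. We make two assumptions for every rulebook.

- **B1** (Single crossing): $\Psi_i(0,v)=0$. For $x<x'$, the increment $\Psi_i(x',v)-\Psi_i(x,v)$ is non-negative, strictly increasing in $v_i$, and non-decreasing in each $v_j$, $j\ne i$.
- **B2** (Normalization): $S$ is non-negative and non-decreasing in $v$, and $\sum_i\Psi_i(q_i,v)+S(q,v)\le1$ for all $q\in X$ and all $v$.

A third assumption is used only to remove a logarithm.

- **B3** (Private values and free disposal): $\Psi_i$ depends on $v$ only through $v_i$, and $S$ does not depend on $v$. Setting $q_i=0$ for all $i$ in any set $D$ preserves feasibility and lowers $S$ by at most $\sum_{i\in D}q_i/Q$.

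**Remark:** B1 and B2 do not restrict the shape of $X$, or how $V_i$ and the bounded function $S$ vary with $q$. They therefore cover network constraints, AC power flow, unit commitment and expected costs under random demand. They require no density, regularity, concavity or continuity. The last condition in B3 holds when a price cap $\Lambda$ limits the saving per certificate and the unit of money is at least $\Lambda Q$.

**Definition 1** (Truthful auction) An auction on a product set $\Gamma\subseteq[0,1]^N$ consists of a rulebook and maps $q:\Gamma\to X$ and $t:\Gamma\to\mathbb R^N$. It is *truthful* if, for all $i$, $v\in\Gamma$ and $v_i'\in\Gamma_i$,

$$\Psi_i(q_i(v),v)-t_i(v)\ge\Psi_i(q_i(v_i',v_{-i}),v)-t_i(v_i',v_{-i}),\qquad 0\le t_i(v)\le\Psi_i(q_i(v),v).$$

These conditions are ex post incentive compatibility, ex post individual rationality, and the absence of net subsidies. With private values, the first is dominant-strategy truthfulness.

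Let $\mathcal H$ be the class of revenue functions (1) of truthful auctions on $[0,1]^N$. They take values in $[0,1]$. Put $\mathrm{OPT}(F)=\sup_{h\in\mathcal H}Fh$.

**Definition 2** (Sample complexity) A learner receives independent profiles drawn from $F$ and outputs $h\in\mathcal H$. Its *regret* is $\mathrm{OPT}(F)-Fh$. The sample complexity is the least number of profiles with which some learner has expected regret at most $\epsilon$ for every $F$.

**Remark:** In the regular private-value model of [1, 3], the virtual surplus maximizer is monotone, so $\mathrm{OPT}$ is also the Bayesian optimum. In general, lotteries that are truthful only in expectation, or Bayesian mechanisms, may earn more. We do not compare against them.

## 3 AUCTION DESIGN FROM SAMPLES

Our general bound needs one fact about auctions: reports can be relabeled downward at no loss.

**Lemma 1** (Relabeling) Assume B1–B2. Let each $\Gamma_i$ be finite and contain $0$. Let $T_i:[0,1]\to\Gamma_i$ be non-decreasing with $T_i(x)\le x$. For every truthful auction on $\Gamma$ with revenue $h$, there is a truthful auction on $[0,1]^N$ with revenue $h'(v)\ge h(Tv)$ for all $v$. In it, type $0$ always has zero utility.

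Write $P\succeq P'$ if $P_i([a,1])\ge P_i'([a,1])$ for all $i$ and $a$. Call a class of functions $[0,1]^N\to[0,1]$ *weakly monotone* if $\mathrm{OPT}(P)\ge\mathrm{OPT}(P')$ for all finitely supported product distributions $P\succeq P'$.

**Proposition 1** Under B1–B2, $\mathcal H$ is weakly monotone.

Both statements are proved in Appendix A.

Weak monotonicity shows that a prior whose tails are close to those of $F$ has nearly the same optimal revenue. It does not show that an optimal auction for that prior performs well under $F$. We therefore keep revising the prior, each time shifting weight toward the profiles on which the current auction earns little.

Such a revision makes the types correlated, and weak monotonicity says nothing about correlated priors. The next lemma shows that one sample restores independence at no expected cost.

**Lemma 2** (Restoring independence) Let $P$ be a product distribution on a finite product set, and let $\tilde G$ be any distribution with full support on that set. Draw $s\sim P$, and let $G^s$ be the product distribution with marginals

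$$G_i^s=\tilde G(v_i=\cdot\mid v_1=s_1,\dots,v_{i-1}=s_{i-1}).\tag{2}$$

Then $\mathbf E_s\,\mathrm{KL}(P\|G^s)=\mathrm{KL}(P\|\tilde G)$.

**Proof:** The left side equals $\sum_i\mathbf E_s\,\mathrm{KL}\big(P_i\,\|\,\tilde G(\cdot\mid s_{<i})\big)$. Since $P$ is a product, $P_i=P(\cdot\mid s_{<i})$. The sum is thus the chain rule expansion of the right side. ■

The revisions must also keep the prior from drifting below the data. We enforce this with one-dimensional test functions from one of two families:

- $\mathcal G_{\rm mon}$, all non-decreasing functions into $[-1,1]$;
- $\mathcal G_{\rm thr}$, the indicators of intervals $[a,1]$ together with the zero function.

The algorithm uses a *solver* with ratio $\alpha\in(0,1]$. Given a product prior $G$ on a finite grid $\Gamma$, the solver returns a hypothesis $h:\Gamma\to[0,1]$ with

$$Gh\ge\alpha\,\mathrm{OPT}(G)-\gamma.\tag{3}$$

For auctions, $h$ is the revenue of a truthful auction on $\Gamma$. If computation is ignored, one can take $\alpha=1$.

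---

**Algorithm 1** Learning by Tilting and Refactoring

**Input:** $2m$ sample profiles; $\gamma\in(0,1/8]$; a test family $\mathcal G$; a solver.

1. Let $\hat F_i$ be the empirical distribution of coordinate $i$ in the first $m$ profiles, and let $\hat F=\prod_i\hat F_i$. Put $\Gamma_i=\{0\}\cup\operatorname{supp}\hat F_i$. Write $\lfloor v\rfloor$ for coordinatewise rounding down to $\Gamma$.
2. Set $G_i^1=(\delta_0+m\hat F_i)/(m+1)$, where $\delta_0$ is the point mass at $0$, and set $\eta=\gamma/4$.
3. For $k=1,\dots,m$, with $G=G^k=\prod_iG_i^k$:
   - Obtain $h_k$ by calling the solver on $G$.
   - For each $i$, choose $g_i\in\mathcal G$ maximizing $\hat F_ig-G_i(g+2\gamma g^2)$. Call the maximum $b_i$, and put $f_i=g_i+\gamma g_i^2$.
   - Put $\ell(v)=h_k(v)-\sum_if_i(v_i)$ and $\tilde G(v)\propto G(v)e^{-\eta\ell(v)}$.
   - Round profile $m+k$ down to $s\in\Gamma$, and set $G^{k+1}=G^s$ as in (2).

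**Output:** $h_k$ for a uniformly random $k$, applied to $\lfloor v\rfloor$. For auctions, extend $h_k$ by Lemma 1 with $Tv=\lfloor v\rfloor$.

---

Every $G^k$ has full support on $\Gamma$. Also $b_i\ge0$, because $0\in\mathcal G$.

## 4 SAMPLE COMPLEXITY ANALYSIS

**Theorem 1** Let $\mathcal H$ be any weakly monotone class of functions $[0,1]^N\to[0,1]$. Run Algorithm 1 with $\mathcal G_{\rm mon}$ and $\gamma=\sqrt{N\log_2(2N)/m}\le1/8$. For every product distribution $F$, the output $h$ and a fresh profile $v\sim F$ satisfy

$$\mathbf E\,h(\lfloor v\rfloor)\ge\alpha\,\mathrm{OPT}(F)-C\gamma.$$

**Theorem 2** For every product distribution $F$ and every $\epsilon\in(0,1)$, Algorithm 1 outputs a truthful auction with expected revenue at least $\alpha\,\mathrm{OPT}(F)-\epsilon$, using

- (a) $O(N\log(2N)/\epsilon^2)$ samples under B1–B2;
- (b) $O(N/\epsilon^2)$ samples under B1–B3.

Part (a) uses the parameters of Theorem 1. Part (b) uses $\mathcal G_{\rm thr}$ and $\gamma=\sqrt{N/m}\le1/8$.

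The following two lemmas hold both in the setting of Theorem 1 and in that of Theorem 2(b). The first says that the tests account for any loss in optimal value.

**Lemma 3** In every round, $\mathrm{OPT}(G)\ge\mathrm{OPT}(\hat F)-\sum_ib_i-4\gamma$.

The second says that the true distribution starts close to our prior and nearly passes the tests. Given the grid, let $F'$ be the law of $\lfloor v\rfloor$ for $v\sim F$. It is a product distribution. Put

$$R_i=\max_{g\in\mathcal G}\big[\hat F_ig-F_i'(g+\gamma g^2)\big].$$

**Lemma 4** $\mathbf E\,\mathrm{KL}(F'\|G^1)\le3N$ and $\mathbf E\sum_iR_i\le C\gamma$.

The proofs are in Appendices B and C.

**Proof of Theorems 1 and 2:** Condition on the first $m$ profiles and put $\Phi_k=\mathrm{KL}(F'\|G^k)$. Fix a round, and write $h=h_k$ and $W=\sum_iG_ig_i^2$. The rounded sample in this round has law $F'$ and is independent of the past. Lemma 2 gives

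$$\mathbf E[\Phi_{k+1}\mid\text{past}]=\mathrm{KL}(F'\|\tilde G)=\Phi_k+\eta F'\ell+\log Ge^{-\eta\ell}.\tag{4}$$

By Cauchy–Schwarz and independence under $G$,

$$\begin{aligned}\log Ge^{-\eta\ell}&\le\tfrac12\log Ge^{-2\eta h}+\tfrac12\sum_i\log G_ie^{2\eta f_i}\\&\le-\eta G\ell+\eta^2/4+4\eta^2W.\end{aligned}\tag{5}$$

The second line uses Hoeffding's lemma for $h\in[0,1]$, the inequality $e^x\le1+x+x^2$ for $x\le1$, and $f_i^2\le2g_i^2$.

The definitions give $G_if_i=\hat F_ig_i-b_i-\gamma G_ig_i^2$ and $F_i'f_i\ge\hat F_ig_i-R_i$. Hence

$$F'\ell-G\ell\le F'h-Gh+\sum_iR_i-\sum_ib_i-\gamma W.\tag{6}$$

By (3), Lemma 3 and $b_i\ge0$,

$$Gh+\sum_ib_i\ge\alpha\,\mathrm{OPT}(\hat F)-5\gamma.\tag{7}$$

Combine (4)–(7). The terms in $W$ cancel because $4\eta=\gamma$, leaving

$$\mathbf E[\Phi_{k+1}\mid\text{past}]\le\Phi_k+\eta\Big(F'h_k-\alpha\,\mathrm{OPT}(\hat F)+\sum_iR_i+5\gamma+\frac\eta4\Big).\tag{8}$$

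Summing over $k$ and using $\Phi_{m+1}\ge0$ yields

$$\frac1m\sum_{k=1}^m\mathbf E\,F'h_k\ge\alpha\,\mathrm{OPT}(\hat F)-\sum_iR_i-6\gamma-\frac{4\Phi_1}{\gamma m}.\tag{9}$$

Now average over the first $m$ profiles. Their coordinates are all independent, so $\mathbf E\,\hat Fh^*=Fh^*$ for each fixed $h^*\in\mathcal H$. Bound $\mathrm{OPT}(\hat F)$ below by $\hat Fh^*$, take expectations, and then take the supremum over $h^*$. By Lemma 4 and $N\le\gamma^2m$, the other terms in (9) total at most $C\gamma$ in expectation. This proves Theorem 1, and the same inequality in the setting of Theorem 2(b).

For auctions, Proposition 1 supplies weak monotonicity. Lemma 1 turns $h_k$ into a truthful auction with revenue at least $h_k(\lfloor v\rfloor)$. Choosing $m$ so that $\gamma\le\min\{1/8,\epsilon/C\}$ proves Theorem 2. ■

**Remark:** For $\alpha=1$, a guarantee with probability $1-\delta$ costs a factor $O(\log(2/\delta))$. Run $\lceil\log_2(2/\delta)\rceil$ independent copies with expected regret $\epsilon/4$. By Markov's inequality, one of them has regret at most $\epsilon/2$ except with probability $\delta/2$. Select the best copy on $O(\epsilon^{-2}\log(2/\delta))$ fresh profiles. Under B1–B3, this improves the bound of [1] by a factor $N/\epsilon$.

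**Theorem 3** For all sufficiently large $N$ and all $\epsilon$ below an absolute constant:

- (a) some environment satisfying B1–B2, with finitely many rulebooks, has sample complexity $\Omega(N\log N/\epsilon^2)$;
- (b) some environment satisfying B1–B3, with one rulebook, has sample complexity $\Omega(N/\epsilon^2)$.

Part (b) is a consequence of a known result. Guo, Huang and Zhang [9] prove that learning a single-item auction with additive error $\epsilon$ and success probability $0.99$ requires $\Omega(N/\epsilon^2)$ samples, for independent values in $[0,1]$. Their problem is the case $X=\{0,e_1,\dots,e_N\}$, $\Psi_i=q_iv_i$, $S=0$. Markov's inequality transfers the bound to expected regret. We prove part (a) in Appendix D.

## 5 EXTENSIONS

### 5.1 Computation

Algorithm 1 never needs to store $\tilde G$. Let $\bar G_i\propto G_ie^{\eta f_i}$. Then (2) reads

$$G_i^s(a)\propto\bar G_i(a)w_i(a),\qquad w_i(a)=\mathbf E_{v_{>i}\sim\bar G_{>i}}\,e^{-\eta h_k(s_{<i},a,v_{>i})}.$$

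**Proposition 2** Theorems 1 and 2 remain true if each $w_i(a)$ is replaced by an average $\hat w_i(a)$ over $N$ simulated draws. Learning then takes $m$ solver calls, $O(N^2m^2)$ hypothesis evaluations, $Nm$ test optimizations, and polynomially many further arithmetic operations.

**Proof:** The replacement changes coordinate $i$ of the potential by

$$\sum_aF_i'(a)\log\frac{w_i(a)}{\hat w_i(a)}+\log\frac{\bar G_i\hat w_i}{\bar G_iw_i}.$$

The last term has non-positive expectation by Jensen's inequality. Each $\hat w_i(a)$ is unbiased, lies in $[e^{-\eta},1]$, and has variance at most $\eta^2/(4N)$. By Taylor's theorem, the first term has expectation at most $e^{2\eta}\eta^2/(8N)\le\eta^2/(4N)$. Thus $\eta/4$ in (8) becomes $\eta/2$, and (9) still holds. Each round estimates at most $N(m+1)$ numbers, which gives the counts. ■

A test optimization is a threshold search or a bounded isotonic regression on at most $m+1$ points. Known-prior design may itself be computationally hard, so the efficiency here is relative to the solver.

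### 5.2 Negative Externalities

A higher rival type could also lower the value of a certificate. Relax B1 so that, for $j\ne i$, it requires only that

$$\Psi_i(x',v)-\Psi_i(x,v)+(x'-x)\beta_jv_j/Q$$

be non-decreasing in $v_j$. Here the constants $\beta_j\ge0$ do not depend on the rulebook, and $\sum_j\beta_j\le1$.

Put $\rho(v)=\sum_j\beta_jv_j$. The auction constructed in Appendix A is still truthful. The payment comparison there loses at most $(q_i/Q)(\rho(v)-\rho(Tv))$ for generator $i$. Hence $(h'+\rho)(v)\ge(h+\rho)(Tv)$, and the class $\{(h+\rho)/2\}$ is weakly monotone. Adding $\rho$ does not affect regret, so Theorem 2(a) with $\alpha=1$ also holds in this model.

## 6 CONCLUSION

For independent one-dimensional types, weak monotonicity of the optimal value is enough for learning from a nearly linear number of samples at the rate $\epsilon^{-2}$. Single-crossing certificate auctions have this property for every dispatch model, so they can be learned even when no virtual demand describes the optimum.

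Two questions remain. We do not know whether the factor $\log N$ is needed under B1–B2 with a single rulebook. We also do not determine the sample complexity against randomized Bayesian mechanisms outside the regular model.

## A PROOFS FOR LEMMA 1 AND PROPOSITION 1

**Lemma 1.** Keep the rulebook and allocate $q(Tv)$. To define payments, fix $i$ and $v_{-i}$, and put $u_{-i}=(T_jv_j)_{j\ne i}\le v_{-i}$.

Let $0=a_0<\dots<a_r$ be the values taken by $T_i$. Put $c_j=\inf T_i^{-1}(a_j)$, so that $c_j\ge a_j$, and put $x_j=q_i(a_j,u_{-i})$. Adding the two incentive constraints between $a_{j-1}$ and $a_j$, and using the strictness in B1, shows that $x_{j-1}\le x_j$. Charge a report in $T_i^{-1}(a_j)$ the amount $\pi_j$, where

$$\begin{aligned}\pi_0&=\Psi_i(x_0,(0,v_{-i})),\\ \pi_j-\pi_{j-1}&=\Psi_i(x_j,(c_j,v_{-i}))-\Psi_i(x_{j-1},(c_j,v_{-i})).\end{aligned}$$

These payments are non-negative.

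Suppose $T_i(v_i)=a_j$. Then $c_l\le v_i$ for $l\le j$, and $c_l\ge v_i$ for $l>j$. By B1, the utility $\Psi_i(x_l,v)-\pi_l$ is non-decreasing in $l$ up to $j$ and non-increasing afterwards. At $l=0$ it is non-negative, and it is zero if $v_i=0$. So the new auction is truthful, and type $0$ has zero utility.

Let $\tau_j=t_i(a_j,u_{-i})$ be the original payments. Individual rationality and B1 give $\tau_0\le\Psi_i(x_0,(0,u_{-i}))\le\pi_0$. The downward incentive constraints and B1 give

$$\tau_j-\tau_{j-1}\le\Psi_i(x_j,(a_j,u_{-i}))-\Psi_i(x_{j-1},(a_j,u_{-i}))\le\pi_j-\pi_{j-1}.$$

Hence $\pi_j\ge\tau_j$ for all $j$. Finally, $S(q(Tv),v)\ge S(q(Tv),Tv)$ by B2. ■

**Proposition 1.** Let $P\succeq P'$, and choose a finite grid $\Gamma$ containing $0$ and both supports. Draw independent uniform variables $U_i\in[0,1]$ and define

$$T_i(x)=\min\{a\in\Gamma_i:\ P_i'([0,a])\ge P_i([0,x))+U_iP_i(\{x\})\}.$$

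For each $U$, this map is non-decreasing, and dominance gives $T_i(x)\le x$. If $v\sim P$ is independent of $U$, then $Tv\sim P'$. So for every $h\in\mathcal H$, some value of $U$ satisfies $\mathbf E_{v\sim P}\,h(Tv)\ge P'h$. Apply Lemma 1 to the restriction of that auction to $\Gamma$. ■

## B PROOF FOR LEMMA 3

Since hypotheses take values in $[0,1]$, $\mathrm{OPT}$ is 1-Lipschitz in total variation. Together with weak monotonicity, this gives the following for product distributions $P,P'$ on $\Gamma$:

$$P_i([a,1])-P_i'([a,1])\le\kappa_i\ \text{ for all }i,a\quad\Longrightarrow\quad\mathrm{OPT}(P')\ge\mathrm{OPT}(P)-\sum_i\kappa_i.\tag{10}$$

Indeed, move the top $\min\{\kappa_i,1\}$ mass of each $P_i$ to $0$. The resulting product is dominated by $P'$ and is within $\sum_i\kappa_i$ of $P$ in total variation.

**Monotone tests.** Define the positive measure $\mu_i=(1+4\gamma g_i)G_i$. Its total mass is at least $1/2$. Let $P_i$ be its normalization.

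The function $g_i$ maximizes a concave quadratic over the convex set $\mathcal G_{\rm mon}$. The first-order condition says that every $g\in\mathcal G_{\rm mon}$ satisfies

$$(\hat F_i-\mu_i)g\le(\hat F_i-\mu_i)g_i=b_i-2\gamma G_ig_i^2=:\kappa_i.$$

Take $g=\mathbf 1_{[a,1]}-P_i([a,1])$, for which $\mu_ig=0$. Then $\hat F_i([a,1])-P_i([a,1])\le\kappa_i$. With $W=\sum_iG_ig_i^2$, (10) gives

$$\mathrm{OPT}(P)\ge\mathrm{OPT}(\hat F)-\sum_ib_i+2\gamma W.$$

Moreover,

$$\mathrm{KL}(P_i\|G_i)\le\chi^2(P_i\|G_i)=\frac{16\gamma^2\operatorname{Var}_{G_i}(g_i)}{\mu_i(\Gamma_i)^2}\le64\gamma^2G_ig_i^2.$$

By Pinsker's inequality, $\mathrm{TV}(P,G)\le\sqrt{32\gamma^2W}\le2\gamma W+4\gamma$. Subtracting this from the bound on $\mathrm{OPT}(P)$ proves the claim.

**Threshold tests under B1–B3.** Put $\tau=2\gamma/(1+2\gamma)$ and $P_i=(1-\tau)\hat F_i+\tau\delta_0$. The definition of $b_i$ gives $\hat F_i([a,1])-(1+2\gamma)G_i([a,1])\le b_i$. Hence $P_i([a,1])-G_i([a,1])\le b_i$ for all $a$. By (10), it suffices to show that $\mathrm{OPT}(P)\ge\mathrm{OPT}(\hat F)-2\tau$.

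Take a truthful auction on $\Gamma$. By Lemma 1, we may assume that type $0$ always has zero utility. Independently for each $i$, draw $z_i\sim\hat F_i$ and a coin that shows heads with probability $\tau/P_i(\{0\})$. Call generator $i$ *absent* if it reports $0$ and its coin shows heads. Replace each absent report by $z_i$, run the auction, and then cancel the allocation and payment of every absent generator.

For fixed draws, the new auction is feasible by B3. It is also truthful. Values are private, so replacing the rivals' reports does not affect a generator's incentives. Its own menu changes at most by replacing the entry for report $0$ with the empty outcome. This gives type $0$ its previous utility, and gives no other type more than its truthful utility.

Under $v\sim P$, each generator is absent with probability $\tau$. The substituted profile has law $\hat F$ and is independent of the absent set. The expected loss in payments is at most $\tau$ by B2. The expected loss in $S$ is at most $\tau$ by B3. Some fixed value of the draws does at least as well as the average, and Lemma 1 extends that auction to $[0,1]^N$. ■

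## C PROOF FOR LEMMA 4

Fix a coordinate $i$. Represent its samples as $F_i^{-1}(U_1),\dots,F_i^{-1}(U_m)$, with independent uniform $U_j$.

**Initial potential.** The $U_j$ cut $[0,1]$ into spacings of lengths $d_0,\dots,d_m$, and $\mathbf E\sum_jd_j^2=2/(m+2)$. Add a point $U_0=0$ with value $0$. Let $n(a)$ count the points with value $a$, so that $G_i^1(a)=n(a)/(m+1)$.

The quantiles that round down to $a$ form an interval. It is covered by the at most $n(a)+1$ spacings adjacent to the points of value $a$. By Cauchy–Schwarz, $F_i'(a)^2/n(a)$ is at most twice the sum of their squared lengths. Each spacing is used for at most two values of $a$. Therefore

$$\mathbf E\sum_a\frac{F_i'(a)^2}{G_i^1(a)}\le4(m+1)\,\mathbf E\sum_jd_j^2\le8.$$

Jensen's inequality, applied twice, gives $\mathbf E\,\mathrm{KL}(F_i'\|G_i^1)\le\log8<3$. Now sum over $i$.

**Tests.** Composing a test with rounding and with $F_i^{-1}$ preserves monotonicity, and rounding fixes the sample points. It therefore suffices to consider the uniform distribution, with all monotone functions or all indicators of upper intervals as tests.

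Let $Z(u)=m^{-1}\#\{j\ge1:U_j\le u\}-u$. Put $J=\lceil\log_2N\rceil$ and $D_j=\sup_{u\le2^{-j}}|Z(u)|$. Since $m\ge64N$, we have $2^{-J}\ge1/m$.

The process $Z(u)/(1-u)$ is a martingale, and the binomial fourth moment gives $\mathbf EZ(u)^4\le3u^2/m^2+u/m^3$. Doob's inequality yields

$$\mathbf ED_j^4\le C4^{-j}/m^2,\qquad0\le j\le J.\tag{11}$$

For $j=0$, apply the case $j=1$ to each half of $[0,1]$, using reflection. In particular, $\mathbf ED_j^2\le C2^{-j}/m$ and $\mathbf ED_J\le C/\sqrt{Nm}$.

*The family $\mathcal G_{\rm mon}$.* Split a test into its positive and negative parts. Up to reflection, each part is a non-increasing function $\varphi:[0,1]\to[0,1]$. Let $u_y$ be the length of $\{\varphi>y\}$. For $0\le j<J$, let $A_j=\{y:2^{-j-1}<u_y\le2^{-j}\}$, and let $y_j$ be its Lebesgue measure.

By the layer-cake formula, the empirical mean of $\varphi$ differs from $\int\varphi$ by at most $D_J+\sum_{j<J}D_jy_j$. Also,

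$$\int\varphi^2=\int_0^12yu_y\,dy\ge\sum_{j<J}2^{-j-1}\int_{A_j}2y\,dy\ge\sum_{j<J}2^{-j-1}y_j^2.$$

Each part thus contributes at most

$$D_J+\sum_{j<J}\big(D_jy_j-\gamma2^{-j-1}y_j^2\big)\le D_J+\sum_{j<J}\frac{2^{j-1}D_j^2}{\gamma}$$

to $R_i$. Consequently $\mathbf E\sum_iR_i\le C\sqrt{N/m}+CNJ/(\gamma m)$. This is at most $C\gamma$ for $\gamma^2=N\log_2(2N)/m$.

*The family $\mathcal G_{\rm thr}$.* After reflection,

$$R_i\le\sup_u\big(|Z(u)|-\gamma u\big)\le D_J+\sum_{j<J}(D_j-\gamma2^{-j-1})^+.$$

Use $(x-c)^+\le x^4/c^3$ for $x\ge0$ and $c>0$, together with (11). This gives $\mathbf E\sum_iR_i\le C\sqrt{N/m}+CN^2/(\gamma^3m^2)$, which is at most $C\gamma$ for $\gamma^2=N/m$. ■

## D PROOF FOR THEOREM 3(a)

We hide one bit at each of about $\log N$ quantile scales of every generator, and apply Assouad's method [17].

**Environment.** Put $n=N-1\ge4$ and $J=\lfloor\log_4n\rfloor$. The types of the first $n$ generators are supported on $0$ and the points

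$$z=\varsigma\,2^j(1+o/4),\qquad j\in\{1,\dots,J\},\quad\varsigma,o\in\{-1,1\}.$$

We identify these points with a subset of $[0,1]$ by an increasing affine map that sends the smallest one to $0$. The reference distribution gives each point of level $j$ mass $4^{-j}/4$, and gives the remaining mass to $z=0$. Let $P$ be its $n$-fold product.

Rulebooks are arrays $\theta\in\{0,1\}^{n\times J}$. Define

$$y_{\theta,i}(z)=\varsigma\,2^j(1+\theta_{ij}o/4),\qquad y_{\theta,i}(0)=0,\qquad Y_\theta=\frac1{\sqrt{nJ}}\sum_{i\le n}y_{\theta,i}(z_i).$$

Each $y_{\theta,i}$ is odd and non-decreasing in $z$. Extend it to all types by rounding down.

Fix a small constant $\beta>0$. Set $X=\{0,e_N\}$, $S=0$, $\Psi_i(x,v)=xv_i$ for $i\le n$, and

$$\Psi_N(x,v)=x\Big(\frac{1+\tanh(\beta Y_\theta)}4+\frac{v_N}2\Big).$$

Then B1–B2 hold. Let $v_N=0$ almost surely. By individual rationality, revenue under rulebook $\theta$ is at most $(1+\tanh(\beta Y_\theta))/4$. Always selling to generator $N$ at this price is truthful and attains the bound.

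**Distributions.** For $\sigma\in\{-1,1\}^{n\times J}$, put $\psi_i(z)=\sigma_{ij}\varsigma o\,2^j$ and $\psi_i(0)=0$. Let $0<\xi\le1/2$ and $\tau=\xi/\sqrt{nJ}$. Then $|\tau\psi_i|\le1/2$, $P\psi_i=0$ and $P\psi_i^2=J$. Let $F^\sigma$ have density

$$\prod_{i\le n}(1+\tau\psi_i)=1+\tau\sum_i\psi_i+\Delta$$

with respect to $P$. Orthogonality in $L^2(P)$ gives

$$\Big\|\tau\sum_i\psi_i\Big\|_2=\xi,\qquad\|\Delta\|_2^2=(1+\tau^2J)^n-1-\xi^2\le\xi^4.$$

We have $Py_{\theta,i}^2\le CJ$ and $Py_{\theta,i}^4\le C4^J\le Cn$, so $PY_\theta^4\le C$. Also $P(y_{\theta,i}\psi_i)=\frac14\sum_j\theta_{ij}\sigma_{ij}$, and $P\tanh(\beta Y_\theta)=0$ by symmetry. Using $|\tanh x-x|\le x^2$ and Cauchy–Schwarz, we obtain

$$\Big|F^\sigma\tanh(\beta Y_\theta)-\frac{\beta\xi}{4nJ}\langle\theta,\sigma\rangle\Big|\le C_0\beta^2\xi+\xi^2\tag{12}$$

for an absolute constant $C_0\ge1$.

**Testing.** Draw $\sigma$ uniformly and put $\theta^*_{ij}=\mathbf 1\{\sigma_{ij}=1\}$. If the learner chooses rulebook $\theta$, then $\langle\theta^*-\theta,\sigma\rangle$ is the number of entries where $\theta$ and $\theta^*$ differ.

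Flipping one entry of $\sigma$ changes the law of one profile by relative entropy at most $4^{-j}(2\tau2^j)^2/(1/2)=8\tau^2$. Suppose the learner has at most $1/(16\tau^2)$ profiles. By Pinsker's inequality, the two sample laws are then within $1/2$ in total variation. So each entry of $\theta$ is wrong with probability at least $1/4$.

By (12), the expected regret is at least

$$\frac14\Big(\frac{\beta\xi}{16}-2C_0\beta^2\xi-2\xi^2\Big).$$

For $\beta=1/(128C_0)$ and $\xi\le\beta/128$, this is at least $\beta\xi/128$. Choose $\xi=256\epsilon/\beta$, which is allowed for small $\epsilon$. Then some $\sigma$ forces expected regret at least $2\epsilon$, unless the number of profiles exceeds

$$\frac1{16\tau^2}=\frac{nJ}{16\xi^2}=\Omega\Big(\frac{N\log N}{\epsilon^2}\Big).\qquad■$$
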